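# Classifying the Robust Parameters of Bounded-Degree Streaming Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neighborhood sampling estimates the number of triangles per vertex of a bounded-degree graph in one pass, using a constant number of words. We ask what else can be estimated in small space. We answer the question for *robust* parameters: isomorphism-invariant quantities that change by $o(1)$ when $o(n)$ edges of an $n$-vertex graph are edited. The maximum degree is constant, the edges arrive in adversarial order, and every constant additive error must be achievable.

In this setting, $o(\sqrt n)$ bits suffice if and only if the parameter is asymptotically determined by the degree distribution and the triangle count. More generally, $o(n^{1-1/(k+1)})$ bits suffice if and only if it is determined by the counts of connected subgraphs with matching number at most $k$. A deeper form of neighborhood sampling then needs only $O(n^{1-1/k}\log n)$ bits. The possible space exponents are therefore $0,\frac12,\frac23,\frac34,\dots$ and $1$. For linear sketches we prove the same classification with the fractional matching number, and the exponents are $0,\frac13,\frac12,\frac35,\dots$ and $1$.

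## 1 Introduction

The triangle count is one of the few structural statistics of a graph that can be read from a stream with very little memory. The neighborhood sampling technique of Pavan et al. [PTTW13] picks a random edge, picks a random later edge adjacent to it, and waits for the closing edge. Tangwongsan, Pavan, and Tirthapura [TPT13] showed how to maintain many such estimators in parallel, at the cache cost of sorting. On a bounded-degree graph, a constant number of estimators gives the count to within $\varepsilon n$, whatever the arrival order.

Those authors present their method as the first parallel small-space streaming algorithm for a nontrivial graph property, and they suggest looking for more. Yet familiar candidates such as connectivity and cycle-freeness need polynomial space, even approximately [VY11, HP16]. This raises a basic question: *is there any other graph parameter that a small-space algorithm can estimate?*

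In this paper, we show that for robust parameters of bounded-degree graphs, estimated to arbitrary constant accuracy, the answer is essentially no. Whatever can be estimated in $o(\sqrt n)$ bits follows from the degree distribution and the triangle count. The estimators of [TPT13] supply both once they carry one extra counter. This is the first level of a hierarchy, and we determine all of its levels.

**Basic Approaches.** Two natural ways to attack the question fall short. The first is to find the complexity of every subgraph count. This does not settle functions of several counts, in which the hard parts might cancel. It also ignores global parameters, such as the edit distance to a given expander.

The second is to use known lower bounds for global problems such as maximum cut. These are proved for specially designed random graphs, on which a given parameter may well be constant. A classification has to handle an *arbitrary* pair of graphs on which the parameter differs.

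### 1.1 Contributions

Our main results are two classifications of robust parameters at constant maximum degree. (Section 2 has the definitions.)

- **One pass (Theorem 4.1).** For every integer $k\ge1$, the parameters estimable in $o(n^{1-1/(k+1)})$ bits are exactly those determined by the counts of connected graphs with matching number at most $k$. All of them are estimable in $O(n^{1-1/k}\log n)$ bits by a sampler whose parallel batch updates cost asymptotically no more than a sort.
- **Linear sketches (Theorem 4.2).** The analogous statement holds for the fractional matching number, with $k$ increasing in steps of $1/2$.

Thus no robust parameter has one-pass complexity $n^{0.3}$ or $n^{0.6}$. Sketches of $o(n^{1/3})$ bits can estimate only what the degree distribution determines. So in polylogarithmic space, the triangle count is all that general one-pass algorithms gain over linear sketches.

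### 1.2 Related Work

Triangle counting is well understood, both in one pass [JG05, PTTW13, JK21] and for sketches [KKP18]. Kallaugher and Price [KP20] used its bounded-degree case to separate streaming from sketching.

Two papers are closest to ours. Verbin and Yu [VY11], building on [GKKRW07], proved the $\Omega(n^{1-1/t})$ bound for Boolean hidden hypermatching, which underlies many problem-specific lower bounds. Kallaugher, Kapralov, and Price [KKP18] showed that the cost of sketching a single subgraph count is governed by its fractional vertex cover number. Our Lemma 4.6 adapts the Fourier arguments of these papers, and our upper bounds are small extensions of the samplers in [JG05, KKP18]. The new statement is that these samplers account for *every* robust parameter.

In random-order streams, all constant-query testable properties of bounded-degree graphs can be tested with a constant number of words [MMPS17]. Peng and Sohler [PS18] remark that very few parameters seem approximable in polylogarithmic space under adversarial order. Our theorem identifies the robust ones. Saxena et al. [SSSV25] estimate neighborhood frequencies under adversarial order in $n^{1-\Omega(1)}$ space.

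For constraint satisfaction problems there is a sketching dichotomy [CGSV24], there are linear one-pass lower bounds [KK19, STV26], and there is a close connection with query algorithms [FMW26]. These results treat a particular family of parameters at a fixed accuracy, and they are incomparable with ours. The use of chains of indistinguishable instances also appears in [CGSV24].

## 2 Preliminaries and Notation

Fix a constant $\Delta\ge2$. All graphs are simple and have maximum degree at most $\Delta$. The input has vertex set $[n]$, and each edge arrives once. We write $|H|$ for the number of edges of $H$ and $\sqcup$ for disjoint union. The number of subgraphs of $G$ isomorphic to $H$, not necessarily induced, is $\mathrm{sub}_H(G)$. Hidden constants may depend on all fixed parameters, including $\Delta$ and the accuracy.

A **packing** is a set of edges that forms vertex-disjoint single edges and odd cycles. Its **weight** is half the number of vertices it covers. The matching number $\nu(H)$ is the largest weight of a packing in $H$ without cycles. The fractional matching number $\nu^*(H)$ is the largest weight of any packing in $H$, and it equals the minimum weight of a fractional vertex cover [SU97].

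We use three finite families of connected graphs, each of which includes the single vertex:

$$\mathcal F_k=\{H:\nu(H)\le k\},\qquad \mathcal F^*_k=\{H:\nu^*(H)\le k\},\qquad \mathcal C_R=\{H:|H|\le R\}.$$

Members of the first two have at most $2k\Delta$ edges. The family $\mathcal F_1^*$ consists of the stars, and $\mathcal F_1=\mathcal F^*_{3/2}$ consists of the stars and the triangle. Two $n$-vertex graphs are **$(\mathcal F,\delta)$-close** if their counts of each $H\in\mathcal F$ differ by at most $\delta n$.

A **parameter** is a real function $f$ on isomorphism classes of graphs.

- It is **robust** if for every $\varepsilon>0$ there is $\eta>0$ such that, for all large $n$, editing at most $\eta n$ edges changes $f$ by at most $\varepsilon$.
- It is **determined by $\mathcal F$** if for every $\varepsilon>0$ there is $\delta>0$ such that, for all large $n$, its values on $(\mathcal F,\delta)$-close graphs differ by at most $\varepsilon$.

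**Cost Model.** A one-pass algorithm with $s$ bits has at most $2^s$ states between edges. Its transitions and output may depend arbitrarily on $n$ and on a free random string. Letting it know its position in the stream adds only $O(\log n)$ bits. A **linear sketch** is such an algorithm whose state, for each random string, is a linear function of the edge-indicator vector.

A parameter is **estimable** in a given asymptotic space bound if, for every $\varepsilon>0$, some algorithm within that bound outputs $f(G)\pm\varepsilon$ with probability at least $2/3$, for every graph and order.

## 3 Technical Background

### 3.1 Neighborhood Sampling

An estimator of [TPT13] holds a uniform edge $uv$, the number $\chi$ of later edges adjacent to it, a uniform one of those edges, and the closing edge if it arrives afterward. Let $m=|G|$. The variable that equals $m\chi$ when the triangle closes, and $0$ otherwise, is unbiased for the triangle count.

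Split $\chi$ into $\chi_u+\chi_v$ according to the shared endpoint. The batch algorithm of [TPT13] already computes the two increments separately, as ranks. Every star has a unique first edge, so for $j\ge2$ the variable

$$m\left[\binom{\chi_u}{j-1}+\binom{\chi_v}{j-1}\right]$$

is unbiased for the number of $j$-edge stars. All these variables are $O(n)$. Hence $O(1/\delta^2)$ estimators give all counts in $\mathcal F_1$ to within $\delta n$. The star counts and the numbers of vertices of each degree are related by an invertible linear map.

### 3.2 Subgraph Counts

A **colored graph** has a proper edge coloring from $[L]$, and we ignore its isolated vertices. Isomorphisms preserve colors, and $H_i$ denotes the matching of color $i$. The first lemma goes back to Whitney [Whi32].

**Lemma 3.1.** *The product $\mathrm{sub}_K\cdot\mathrm{sub}_{K'}$ is a linear combination of counts of colored graphs with at most $|K|+|K'|$ edges. The counts of connected colored graphs with at most $R$ edges determine the counts of all colored graphs with at most $R$ edges.*

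*Proof.* Classify pairs of copies by their union. The type $K\sqcup K'$ has a positive coefficient, and all other types have fewer components. The second claim follows by induction on the number of components. ∎

**Lemma 3.2.** *Let $\mathcal F$ be a finite family of connected graphs, colored or not. If two graphs have $\mathcal F$-counts differing by at most $b$, these counts can be made equal by adding $O(b)$ disjoint members of $\mathcal F$ to each graph.*

*Proof.* Go through $\mathcal F$ in decreasing order of edge count, adding copies of each member to the graph that has fewer. This leaves the counts already treated unchanged. ∎

For a function $\Phi$ on colored graphs, define

$$\partial_K\Phi(G)=\sum_{S\subseteq E(K)}(-1)^{|K|-|S|}\,\Phi(G\sqcup S).$$

The next lemma expresses $\Phi(G')$ through such differences at $G$ alone. Its proof is Dobrushin's induction for polymer models [Dob96], carried out in an algebra of graphs. See [PR17] for a related use of connected counts.

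**Lemma 3.3.** *There is $t=t(\Delta)>0$ with the following property. Let $G,G'$ be colored graphs with at most $m$ edges each, having equal counts of all connected colored graphs with at most $R$ edges. Then there are reals $c_K$, indexed by nonempty colored graphs, such that:*

1. *if $\Phi$ is a linear combination of counts $\mathrm{sub}_K$ with $|K|\le d$, then*
$$\Phi(G')-\Phi(G)=\sum_{1\le|K|\le d}c_K\,\partial_K\Phi(G);$$
2. *for $0<u\le t$, we have $\sum_K|c_K|u^{|K|}\le\exp\big(2m(u/t)^{R+1}\big)-1$.*

*Proof.* Consider formal series $\sum a_K[K]$ over isomorphism classes, graded by edge count, with $[K][K']=[K\sqcup K']$. The norm $\|\sum a_K[K]\|_t=\sum|a_K|t^{|K|}$ is submultiplicative. Put $Z_H=\sum_{S\subseteq E(H)}[S]$. This series has constant term $1$, so it is invertible. Also $Z_{H\sqcup H'}=Z_HZ_{H'}$.

Let $t=1/(12\Delta^24^\Delta)$. We claim that

$$\|Z_H/Z_{H-e}-1\|_t\le\tfrac12\qquad\text{for every }H\text{ and }e\in E(H).$$

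We use induction on $|H|$. Classifying $S$ by its component containing $e$ gives

$$Z_H=Z_{H-e}+\sum_{C\ni e\text{ connected}}[C]\,Z_{H-V(C)}.$$

There are at most $(2\Delta)^{2j}$ choices of $C$ with $j$ edges, since each is traced by a walk of length less than $2j$ in the line graph. Each touches at most $2\Delta j$ edges. By induction, deleting one edge from a subgraph of $H-e$ multiplies $Z$ by a series of norm at most $2$. So the norm in the claim is at most $\sum_{j\ge1}(4\Delta^24^\Delta t)^j=1/2$.

Adding the edges one at a time now shows that $\|\log Z_H\|_t\le|H|$. By Lemma 3.1, $Z_G$ and $Z_{G'}$ agree through degree $R$, and hence so do their logarithms. Therefore

$$\|\log Z_{G'}-\log Z_G\|_u\le2m(u/t)^{R+1}.$$

Define $c_K$ by $Z_{G'}/Z_G=1+\sum c_K[K]$. Exponentiating gives (2).

For (1), write $\Phi(H)=\lambda(Z_H)$, where $\lambda$ is a linear functional that vanishes above degree $d$. Möbius inversion gives $[K]=\sum_S(-1)^{|K|-|S|}Z_S$, so $\lambda(Z_G[K])=\partial_K\Phi(G)$. Apply $\lambda$ to $Z_{G'}=Z_G+\sum c_KZ_G[K]$. ∎

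### 3.3 Analytic Primitives

For $x\in\{\pm1\}^N$, let $x^T=\prod_{i\in T}x_i$. We use the following inequality of Kahn, Kalai, and Linial [KKL88]. If $h:\{\pm1\}^N\to\{-1,0,1\}$ has support of density $a$, then

$$\sum_T\rho^{|T|}\hat h(T)^2\le a^{2/(1+\rho)}\qquad(0\le\rho\le1).$$

**Lemma 3.4.** *Let $x$ be uniform, and let $\sigma(x)$ take at most $2^s$ values. Put $W_\ell=\mathbb E\sum_{|T|=\ell}\mathbb E[x^T\mid\sigma]^2$. Then $W_\ell\le2^s$ for all $\ell$. If $1\le\ell\le s$, then $W_\ell$ and $W_{N-\ell}$ are at most $(4s/\ell)^\ell$.*

*Proof.* Let $a$ be the probability of the observed value of $\sigma$, so that $\mathbb E[1/a]\le2^s$. Parseval's identity gives the first bound. For the second, apply the inequality above to the indicator of each value of $\sigma$, with $\rho=\ell/s$. By Jensen's inequality,

$$W_\ell\le\rho^{-\ell}\,\mathbb E\,a^{-2\rho/(1+\rho)}\le\rho^{-\ell}4^{\rho s}.$$

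For $W_{N-\ell}$, first multiply the indicator by $x^{[N]}$. ∎

The second primitive says that deleting random vertices makes any bounded function of a matching nearly a low-degree polynomial. It is proved in Appendix A.

**Lemma 3.5.** *Let $1\le J\le N/2$ and $N\le n$, and let $\psi$ map matchings on $[n]$ to $[0,1]$. Put $\varphi(E)=\mathbb E_D\,\psi(E-D)$, where $D$ is a uniform $N$-subset of $[n]$ and $E-D$ consists of the edges that avoid $D$. For uniformly random matchings $E$ of any given size, there is a polynomial $g$ of degree at most $J$ in the edge indicators with*

$$\|g\|_2\le1,\qquad\|g\|_\infty\le n^J,\qquad\|\varphi-g\|_2\le e^{-NJ/(4n)}.$$

## 4 The Classification

In this section, we prove the two main results.

**Theorem 4.1.** *Fix $\Delta$, a robust parameter $f$, and an integer $k\ge1$. The following are equivalent:*

- *(a) $f$ is estimable in one pass with $o(n^{1-1/(k+1)})$ bits;*
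- *(b) $f$ is determined by $\mathcal F_k$;*
- *(c) $f$ is estimable in one pass with $O(n^{1-1/k}\log n)$ bits.*

**Theorem 4.2.** *Fix $\Delta$, a robust parameter $f$, and $k\in\{1,\frac32,2,\dots\}$. The following are equivalent:*

- *(a) $f$ is estimable by linear sketches of $o(n^{1-1/(k+1/2)})$ bits;*
- *(b) $f$ is determined by $\mathcal F^*_k$;*
- *(c) $f$ is estimable by linear sketches of $O(n^{1-1/k}\log n)$ bits.*

### 4.1 Proof Overview

Clearly (c) implies (a). The rest of the proof has three steps.

**Step 1:** Estimate the counts in the relevant family, which shows that (b) implies (c).

**Step 2:** Show that under (a), graphs with similar counts of *all* small subgraphs have similar values of $f$. Any graph can then be replaced by many copies of a small one.

**Step 3:** Connect two small graphs with equal counts in the relevant family by a chain of exchanges that the algorithm cannot detect.

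### 4.2 Step 1: Estimate the Counts

**Lemma 4.3.** *For fixed $\delta>0$, all counts in $\mathcal F_k$ can be estimated to within $\delta n$, with probability $2/3$, in one pass with $O(n^{1-1/k}\log n)$ bits. The same holds for $\mathcal F_k^*$ with a linear sketch.*

*Proof.* Let $p=An^{-1/k}$ for a large constant $A$. Each arriving edge becomes a level-1 edge independently with probability $p$. Otherwise, its level is one more than the least level of a stored adjacent edge, or infinite if there is none. Store the edge, with its level and position, if the level is at most $2k\Delta$. The expected number of stored edges is $O(pn)$. Abort if this is exceeded by a large constant factor.

In a copy of $H\in\mathcal F_k$, call an edge a **root** if no adjacent edge of the copy precedes it. The roots form a matching, so there are at most $k$ of them. If all roots are level-1 edges, the whole copy is stored, because every edge leads back to a root through earlier adjacent edges. Count each such copy with weight $p^{-j}$, where $j$ is its number of roots.

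This estimate is unbiased. There are $O(n)$ copies, and each shares an edge with $O(1)$ others. The variance is therefore at most a constant, independent of $A$, times $np^{-k}=n^2/A^k$. Chebyshev's inequality finishes the one-pass case.

For sketches, follow [KKP18]. Take a fractional vertex cover $c$ of $H$ of weight at most $k$, and give each $v\in[n]$ a uniform value $h(v)\in[0,1]$. Keep the edge $vw$ if $h(v)\le p^{c(a)}$ and $h(w)\le p^{c(b)}$ for some edge $ab$ of $H$, in either orientation. The expected number of kept edges is $O(pn)$. Any set of at most $r$ edges can be recovered from a Reed–Solomon syndrome, which is a linear sketch of $O(r\log n)$ bits.

Count the embeddings that send each vertex $a$ of $H$ to a vertex of value at most $p^{c(a)}$, and rescale. Each embedding qualifies with the same probability, which is at least $p^k$. The same variance bound applies. ∎

To deduce (c) from (b), estimate the counts to within $\delta n/2$ and output $f(G')$ for any $G'$ consistent with the estimates.

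**Batch updates.** The one-pass sampler fits the parallel framework of [TPT13]. Given $r$ stored edges and a batch of $b$ new ones, first choose the new level-1 edges. Then repeat the following $2k\Delta$ times: sort both orientations of all edges by endpoint and position, and update the levels by a segmented prefix minimum. After $j$ rounds, all levels up to $j+1$ are correct. With the primitives used in [TPT13], this costs $O(\mathtt{sort}(r+b))$ cache misses and $O(\log^2(r+b))$ depth.

### 4.3 Step 2: Remove the Global Structure

We first compare colored graphs whose small counts agree exactly. Fix $L$ and $\beta,\gamma\in(0,1)$, and set

$$N=\lfloor\beta n\rfloor,\qquad s=\lceil n^{1-\gamma}\rceil,\qquad\alpha=\frac{\gamma}{4\cdot3^L},\qquad R=\lceil2/\alpha\rceil.$$

Let $G,G'$ be colored graphs with at most $n-4LN$ vertices each. Assume they have equal counts of all connected colored graphs with at most $R$ edges.

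Put $n_i=|G_i|+N$. For a colored graph $H$, let $H^+$ be $H$ padded with isolated edges so that each color $i$ has exactly $n_i$ edges. Call $H$ *admissible* if this is possible within $n$ vertices. The graphs $G$, $G'$, and $G\sqcup S$ with $|S|\le N$ are admissible.

The random stream of an admissible $H$ is formed as follows. Label $H^+$ by a uniform injection $\pi$ into $[n]$. For $i=1,\dots,L$, choose an independent uniform $N$-set $D_i\subseteq[n]$, and list $\pi(H_i^+)-D_i$ in lexicographic order.

**Lemma 4.4.** *For every one-pass algorithm with $s$ bits, the acceptance probabilities on the streams of $G$ and $G'$ differ by $O(1/n)$. The constant depends only on $\Delta,L,\beta,\gamma$.*

*Proof.* Fix the algorithm's random string, and let $P(H)$ be its acceptance probability on the stream of $H$. We approximate $P$ by a linear combination $\tilde P$ of counts, bound $\partial_K\tilde P(G)$, and apply Lemma 3.3. Throughout, $n$ is large.

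**The approximation.** Let $\sigma=(\sigma_1,\dots,\sigma_L)$ be a sequence of states, and let $\sigma_0$ be the initial state. Let $\varphi_{i,\sigma}(E)$ be the probability that reading $E-D_i$ takes $\sigma_{i-1}$ to $\sigma_i$. Then

$$P(H)=\sum_{\sigma\text{ accepting}}\mathbb E_\pi\prod_{i=1}^L\varphi_{i,\sigma}\big(\pi(H_i^+)\big).$$

Apply Lemma 3.5 to $\varphi_{i,\sigma}$, for matchings of size $n_i$, with $J_i=s\lceil\ln n\rceil^{2i}$. Call the resulting polynomial $g_{i,\sigma}$. Define $\tilde P$ by replacing each $\varphi_{i,\sigma}$ with $g_{i,\sigma}$. The total degree is $d=\sum J_i=n^{1-\gamma+o(1)}$.

Each $\pi(H_i^+)$ is a uniform matching of size $n_i$, although these matchings are dependent. Replace the factors one at a time, in increasing order of $i$, and bound all other factors by their suprema. For every $I\subseteq[L]$ this gives

$$\Big\|\prod_{i\in I}g_{i,\sigma}-\prod_{i\in I}\varphi_{i,\sigma}\Big\|_2\le\sum_{i=1}^Ln^{J_1+\dots+J_{i-1}}e^{-NJ_i/(4n)}\le n^{-2s}.\tag{1}$$

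In particular, $|P(H)-\tilde P(H)|\le2^{Ls}n^{-2s}\le n^{-s}$.

The expectation of a monomial in the colored edge indicators of $\pi(H^+)$ is a fixed multiple of some $\mathrm{sub}_K(H^+)$. Moreover,

$$\mathrm{sub}_K(H^+)=\sum\mathrm{sub}_{K'}(H)\prod_i\binom{n_i-|H_i|}{b_i},$$

where the sum is over all ways to write $K$ as $K'$ together with $b_i$ isolated edges of each color $i$. By Lemma 3.1, $\tilde P$ therefore agrees on admissible graphs with a linear combination of counts of graphs with at most $d$ edges.

**Differences as Fourier coefficients.** Fix $K$ with $j$ edges, where $1\le j\le d$. We will show that

$$|\partial_K\tilde P(G)|\le n^{-\alpha j}.\tag{2}$$

Enlarge $G\sqcup K$ so that it has $N$ *pairs* of edges in each color. Each edge of $K$ is paired with a new isolated edge of its color. Each remaining pair consists of two new isolated edges. The enlarged graph has at most $n$ vertices, and we label it by a uniform injection $\pi$.

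A uniform sign vector $x$ selects one edge from each pair, with $+1$ selecting the edge of $K$ when there is one. Together with $G$, the selected edges form a copy of $(G\sqcup S)^+$, where $S$ is the selected part of $K$. Writing $x^K$ for the product of the signs of the pairs that meet $K$, we have

$$\partial_KP(G)=2^j\,\mathbb E\big[x^K\,\mathbf 1(\text{accept})\big].$$

The same formula holds for $\tilde P$, with $\sum_\sigma\prod_ig_{i,\sigma}$ in place of the indicator.

**The case $j\le s$.** Call an edge of $K$ a root if no adjacent edge has a smaller color. Choose the color $i$ with the most roots, say $\ell$. Each edge touches at most two edges of any other color, so $|K_c|\le\ell+2\sum_{b<c}|K_b|$ for all $c$. It follows that $j\le3^L\ell$.

Call a pair of color $i$ *free* if it contains a root or does not meet $K$. There are $N'\ge N/2$ free pairs, and no edge of an earlier color touches them. Let $\theta$ permute the free pairs uniformly, moving the four vertices of each pair together. Use the labeling $\pi\circ\theta$, which is still uniform. Let $y\in\{\pm1\}^{N'}$ list the signs of the free pairs by their new positions. Then $y$ is uniform and independent of $\theta$.

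Fix $\pi$, the deleted sets, and all other signs. The state $\sigma_i$ is now a function of $y$ alone, and the remainder of the stream is a function of $\theta$ alone. Also $x^K=\pm y^T$, where $T=T(\theta)$ is a uniform $\ell$-set. By Cauchy–Schwarz and Lemma 3.4,

$$2^{-j}|\partial_KP(G)|\le\max\mathbb E_{T,\sigma_i}\big|\mathbb E[y^T\mid\sigma_i]\big|\le\left(\frac{(4s/\ell)^\ell}{\binom{N'}{\ell}}\right)^{1/2}\le\left(\frac{8s}N\right)^{j/(2\cdot3^L)},$$

where the maximum is over what we fixed. The last expression is $(O(n^{-2\alpha}))^j$. Passing from $\partial_KP$ to $\partial_K\tilde P$ adds at most $2^jn^{-s}\le(2/n)^j$. This proves (2).

**The case $j>s$.** Choose a color $i$ with $\ell=|K_i|\ge j/L$, and fix $\sigma$. Given $\pi$, the value of $g_{i,\sigma}$ depends only on the $N$ signs of color $i$. Let $\hat g_\pi(T)$ be its Fourier coefficients.

The edges of color $i$ form a matching, so by symmetry $\mathbb E_\pi\hat g_\pi(T)^2$ depends only on $|T|$. By Parseval's identity, these numbers sum to at most $1$. Hence

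$$\mathbb E_\pi\hat g_\pi(K_i)^2\le\binom N\ell^{-1}\le(d/N)^{j/L}.$$

By (1), the product of the other $L-1$ polynomials has $L_2$ norm at most $2$. Average over the signs of color $i$, apply Cauchy–Schwarz, and sum over $\sigma$. Since $s<j$,

$$|\partial_K\tilde P(G)|\le2^{j+Ls+1}(d/N)^{j/(2L)}\le\big(2^{L+2}(d/N)^{1/(2L)}\big)^j\le n^{-\alpha j}.$$

**Summing the differences.** Apply Lemma 3.3 with $u=n^{-\alpha}$. By (2),

$$|\tilde P(G')-\tilde P(G)|\le\sum_K|c_K|n^{-\alpha|K|}\le\exp\big(O(n^{1-\alpha(R+1)})\big)-1=O(1/n).$$

Since $|P-\tilde P|\le n^{-s}$, the lemma follows. ∎

Robustness lets us drop the colors and the exactness.

**Lemma 4.5.** *Let $f$ be robust and estimable in one pass with $o(n^{1-\gamma})$ bits, where $\gamma\in(0,1)$. For every $\varepsilon>0$ there are $R'$ and $\delta>0$ such that, for all large $n$, the values of $f$ on $(\mathcal C_{R'},\delta)$-close graphs differ by at most $\varepsilon$.*

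*Proof.* Take a small $\eta>0$. Set $L=\lceil\Delta/\eta\rceil$ and $\beta=\eta/(16L)$, let $R$ be as above, and let $R'=2\Delta R$. Suppose $X$ and $X'$ are $(\mathcal C_{R'},\delta)$-close.

In each graph, color the edges independently and uniformly from $[L]$, and delete every edge that has the same color as an adjacent edge. Then delete each vertex independently with probability $\eta$. An edge is lost with probability at most $4\eta$.

Let $C$ be a connected colored graph with at most $R$ edges, and let $Q$ be a copy of its underlying graph. The probability that $Q$ survives as a copy of $C$ depends only on $Q$ and the set $A$ of other edges touching it. By Möbius inversion, this probability is a sum, over $B\subseteq A$, of terms that depend only on the isomorphism type of $(Q\cup B,Q)$. Each $Q\cup B$ lies in $\mathcal C_{R'}$. So the expected count of $C$ is a fixed linear combination of the original $\mathcal C_{R'}$-counts.

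These counts, and the numbers of deleted vertices and edges, have variance $O(n)$. Fix outcomes in which all of them are within $n^{2/3}$ of their means. The colored counts of the two graphs then differ by $O(\delta n)$. If $\delta$ is small, Lemma 3.2 equalizes them using at most $\eta n/4$ new vertices on each side. At least $\eta n/2$ vertices were deleted, so the resulting graphs $G,G'$ satisfy the hypotheses of Lemma 4.4.

Every graph in the stream distribution of $G$ is within $c\Delta\eta n$ edits of a relabeling of $X$, for an absolute constant $c$. The same holds for $G'$ and $X'$. Choose $\eta$ so that this many edits change $f$ by at most $\varepsilon/8$.

Run an estimator with error $\varepsilon/8$, and accept if its output is within $\varepsilon/4$ of $f(X)$. If $|f(X)-f(X')|>\varepsilon$, the two acceptance probabilities differ by at least $1/3$. This contradicts Lemma 4.4. ∎

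### 4.4 Step 3: Exchange Small Components

Let $M$ be a packing in a graph $F$. Keeping isolated vertices, define

$$\mathrm{Even}(F,M)=\bigsqcup_{S\subseteq M,\ |S|\text{ even}}(F-S),\qquad\mathrm{Odd}(F,M)=\bigsqcup_{S\subseteq M,\ |S|\text{ odd}}(F-S).$$

An **exchange** replaces one of these graphs, occurring as a union of components, by the other. It preserves the count of every connected $H$ that contains no copy of $M$. Indeed, a copy of $H$ in $F$ then misses an edge of $M$, so it survives for equally many even and odd sets $S$.

**Lemma 4.6.** *Fix graphs $F,U$ and a packing $M$ in $F$ of weight $\kappa>1$, and let $N\to\infty$ through even integers. No linear sketch of $o(N^{1-1/\kappa})$ bits distinguishes $N$ copies of $\mathrm{Even}(F,M)\sqcup U$ from $N$ copies of $\mathrm{Odd}(F,M)\sqcup U$ with probability $2/3$ on all labelings and orders. If $M$ is a matching, the same holds for all one-pass algorithms. Both statements allow additional isolated vertices.*

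*Proof.* Fix the random string, and let $s$ be the space bound. We may increase $s$ so that $s\ge N^{(1-1/\kappa)/2}$.

**The instance.** Choose an independent uniform permutation $\pi_a$ of $[N]$ for each vertex $a$ of $M$. Choose bits $x_{e,i}$ for $e\in M$ and $i\in[N]$, and put $y_i=\bigoplus_ex_{e,i}$. There is one player for each edge $e=ab$ of $M$. That player sees the unordered set of triples $(\pi_a(i),\pi_b(i),x_{e,i})$.

List the even-parity vectors of $\{0,1\}^M$ as $z^1,\dots,z^q$. For each triple $(v,v',\xi)$ and each $c\in[q]$, the player contributes the edge between the vertices $(a,v,c)$ and $(b,v',c)$ exactly when $\xi=z^c_e$.

In the sketching case, each player sends the sketch of its edges to a referee. In the one-pass case, the players run the algorithm in turn, and each reports the state it reaches.

The referee knows all the permutations and a vector $w\in\{0,1\}^N$. If $M$ is connected, and thus a single odd cycle, we require $w=0$. For each component $Q$ of $M$, the restrictions to $Q$ of the vectors of parity $w_i$ then form the same multiset as the restrictions of $z^1,\dots,z^q$. So there is a bijection $c_Q$ from these vectors to $[q]$ such that $z$ and $z^{c_Q(z)}$ agree on $Q$.

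For each $i$ and each $z$ of parity $w_i$, the referee adds a copy of $F-M$. In this copy, a vertex $a$ of $Q$ is $(a,\pi_a(i),c_Q(z))$, and the vertices outside $M$ are new. With the players' edges, the copy becomes $F-\{e:x_{e,i}\ne z_e\}$. The copies for index $i$ thus form $\mathrm{Even}(F,M)$ if $y_i=w_i$, and $\mathrm{Odd}(F,M)$ otherwise. The referee also adds the copies of $U$ and finishes running the algorithm.

If $M$ is disconnected, take $x$ uniform and let $w$ be either $y$ or its complement. If $M$ is connected, take $x$ uniform subject to $y$ being all zeros or all ones. In either case, the two alternatives produce the two graphs in the statement. It remains to show that the referee's two views have total variation distance $\mathrm{TV}=o(1)$.

**The distance.** Let $x$ be uniform, and let $V$ consist of the permutations and the messages. Given $V$, the players' bit strings are independent. Put

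$$B_e(T)=\mathbb E\big[(-1)^{\sum_{i\in T}x_{e,i}}\mid V\big].$$

The conditional density of $y$, relative to the uniform distribution, is $\sum_T(-1)^{\sum_{i\in T}y_i}\prod_eB_e(T)$. Complementing $y$ affects only the terms with $|T|$ odd. By Parseval's identity in the disconnected case, and by Bayes' rule in the connected case, we get respectively

$$\mathrm{TV}^2\le\sum_{|T|\text{ odd}}\mathbb E\prod_eB_e(T)^2,\qquad\mathrm{TV}\le\sum_{|T|\text{ odd}}\mathbb E\prod_e|B_e(T)|.\tag{3}$$

Fix $T$ of odd size and let $\ell=\min(|T|,N-|T|)$. Since $N$ is even, $\ell\ge1$. The set $\pi_a(T)$ is uniform and independent of the input of player $ab$. Lemma 3.4 therefore gives $\mathbb EB_e(T)^2\le\mu_\ell$, where

$$\mu_\ell=\binom N\ell^{-1}(4s/\ell)^\ell\quad(\ell\le s),\qquad\mu_\ell=\binom N\ell^{-1}2^s\quad(\ell>s).$$

We claim that the term for $T$ in the applicable sum of (3) is at most $\mu_\ell^\kappa$.

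In the one-pass case, $M$ is a matching of $\kappa$ edges. The bound on $\mathbb EB_e(T)^2$ holds conditionally on all permutations and bits of earlier players. Integrating from the last player to the first proves the claim.

In the sketching case, different components of $M$ are independent, and a single edge contributes at most $\mu_\ell$. For a cycle $Q$ and $r\in\{1,2\}$, put

$$h_{ab}(\pi_a,\pi_b)=\mathbb E\big[|B_{ab}(T)|^r\mid\pi_a,\pi_b\big].$$

Since $|B_{ab}(T)|\le1$, we have $\|h_{ab}\|_2^2\le\mu_\ell$. The players are independent given the permutations, so the cycle contributes $\mathbb E\prod_{ab\in Q}h_{ab}$. This is the trace of a product of $|Q|$ operators. It is at most the product of their Hilbert–Schmidt norms, and so at most $\mu_\ell^{|Q|/2}$. This proves the claim.

Finally, use $\binom N\ell\ge(N/\ell)^\ell$ for $\ell\le s$, and $\binom N\ell\ge(N/s)^s$ for $s<\ell\le N/2$. The sum in (3) is at most

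$$2\sum_{\ell=1}^{N/2}\binom N\ell\mu_\ell^\kappa\le2\sum_{\ell\ge1}\left(\frac{(4s)^\kappa}{N^{\kappa-1}}\right)^\ell+N\left(2^\kappa(s/N)^{\kappa-1}\right)^s=o(1).\qquad∎$$

We now treat both theorems together. For Theorem 4.1, let $\mathcal F=\mathcal F_k$, and call an exchange *allowed* if $M$ is a matching of weight greater than $k$. For Theorem 4.2, let $\mathcal F=\mathcal F_k^*$, and allow every packing of weight greater than $k$. Allowed exchanges preserve the $\mathcal F$-counts. The next lemma is a converse.

**Lemma 4.7.** *If $X$ and $X'$ have equal $\mathcal F$-counts, there is a graph $W$ such that finitely many allowed exchanges turn $X\sqcup W$ into $X'\sqcup W$.*

*Proof.* Identify a graph with the sum of its components in the free abelian group on connected graphs. Let $\Lambda$ be the subgroup generated by $\mathrm{Even}(F,M)-\mathrm{Odd}(F,M)$ over all allowed exchanges.

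A connected $F\notin\mathcal F$ contains an allowed $M$. Modulo $\Lambda$, it is therefore a combination of connected graphs with fewer edges. By induction,

$$X'-X\equiv\sum_{C\in\mathcal F}a_CC\pmod\Lambda.$$

Every $\mathcal F$-count vanishes on $\Lambda$ and on $X'-X$. If some $a_C$ is nonzero, choose such a $C$ with the most edges. Applying $\mathrm{sub}_C$ gives $a_C=0$, a contradiction.

Hence $X'-X=\sum_j(A_j'-A_j)$, where each replacement of $A_j$ by $A_j'$ is an allowed exchange. Take $W=\bigsqcup_jA_j$ and perform these exchanges. The result is $X\sqcup\bigsqcup_jA_j'\cong X'\sqcup W$. ∎

The graph $W$ is returned intact. One copy of it can thus convert any number of copies of $X$, one after another.

### 4.5 Combining the Steps

It remains to show that (a) implies (b). Suppose (a) holds and (b) fails. Then, for some $\varepsilon>0$ and infinitely many $n$, there are graphs $G_n,G_n'$ whose $\mathcal F$-counts differ by $o(n)$ but

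$$|f(G_n)-f(G_n')|>4\varepsilon.$$

A sketch is a one-pass algorithm, so Lemma 4.5 applies in both settings. Take $R'$ and $\delta$ from that lemma for this $\varepsilon$. Call the vector of $\mathcal C_{R'}$-counts of a graph, divided by its number of vertices, its *profile*. Pass to a subsequence on which the profiles of $G_n$ and $G_n'$ converge, say to $\zeta$ and $\zeta'$.

By Lemma 3.2, adding $o(n)$ vertices to $G_n$ and $G_n'$ makes their $\mathcal F$-counts equal, including their numbers of vertices. Doing this for one sufficiently large $n$ gives *fixed* graphs $X,X'$ with equal $\mathcal F$-counts. Their profiles are within $\delta/3$ of $\zeta$ and $\zeta'$ in every coordinate.

Take $W$ from Lemma 4.7. For a large fixed $b$, let $Y_0$ consist of $W$ and $b$ copies of $X$. There is a chain $Y_0,Y_1,\dots,Y_q$ of allowed exchanges that ends in $W$ and $b$ copies of $X'$. Choose $b$ so that the profiles of the two ends are within $2\delta/3$ of $\zeta$ and $\zeta'$.

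All the $Y_j$ have the same number $v$ of vertices. Let $Y_j^{(n)}$ consist of $N=2\lfloor n/(2v)\rfloor$ copies of $Y_j$, padded to $n$ vertices with isolated ones. For large $n$ in the subsequence, $Y_0^{(n)}$ is $(\mathcal C_{R'},\delta)$-close to $G_n$, and $Y_q^{(n)}$ is $(\mathcal C_{R'},\delta)$-close to $G_n'$. By Lemma 4.5,

$$|f(Y_0^{(n)})-f(Y_q^{(n)})|>2\varepsilon.$$

So for some fixed $j$ and infinitely many $n$, the values of $f$ on $Y_j^{(n)}$ and $Y_{j+1}^{(n)}$ differ by more than $2\varepsilon/q$. An estimator with error $\varepsilon/q$ distinguishes these graphs.

The corresponding exchange has weight at least $k+1$ in the one-pass setting, and at least $k+1/2$ in the sketching setting. Since $N=\Theta(n)$, this contradicts Lemma 4.6. Theorems 4.1 and 4.2 follow. ∎

## 5 Consequences

We first answer the question of the introduction. The following combines the case $k=1$ of both theorems with Section 3.1.

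**Corollary 5.1.** *At constant maximum degree, a robust parameter is estimable in one pass with $o(\sqrt n)$ bits if and only if it is determined by the degree distribution and the number of triangles per vertex. In that case, a constant number of neighborhood-sampling estimators suffices for each accuracy. It is estimable by linear sketches of $o(n^{1/3})$ bits if and only if it is determined by the degree distribution alone.*

Define the **exponent** of $f$ as the infimum of those $\theta\ge0$ for which $f$ is estimable in $O(n^\theta)$ bits.

**Corollary 5.2.** *At constant maximum degree, the exponent of a robust parameter is $1$ or $1-1/k$. Here $k\in\{1,2,3,\dots\}$ for one-pass algorithms, and $k\in\{1,\frac32,2,\dots\}$ for linear sketches.*

*Proof.* The whole graph can be stored, or sketched, in $O(n\log n)$ bits. If the exponent is less than $1$, take the least $k$ for which (a) holds. Then (c) shows that the exponent is at most $1-1/k$. The minimality of $k$ shows that it is at least $1-1/k$. ∎

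Table 1 gives examples. Cycles of different lengths already attain every exponent strictly between $0$ and $1$ in Corollary 5.2.

| Parameter | One pass | Linear sketch |
|---|---|---|
| Fraction of vertices of a given degree | $0$ | $0$ |
| Triangles per vertex | $0$ | $1/3$ |
| Average local clustering coefficient ($\Delta\ge3$) | $1/2$ | $1/2$ |
| Five-cycles per vertex | $1/2$ | $3/5$ |
| Copies per vertex of a connected $H$ with at least one edge | $1-1/\nu(H)$ | $1-1/\nu^*(H)$ |
| Components per vertex | $1$ | $1$ |

**Table 1:** Exponents of some robust parameters. The sketching entries for single counts are due to [KKP18], and the last row follows from [VY11].

Each lower bound in the table can be checked on a single exchange.

- For $\mathrm{sub}_H$, take $F=H$ and a maximum matching or packing $M$. Only the even side contains $H$.
- For components, take an even cycle and a perfect matching in it. The even side has one more component than the odd side, however long the cycle is.
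- For clustering, take a triangle with a pendant edge, and its perfect matching. Give vertices of degree less than $2$ the coefficient $0$. The coefficients sum to $7/3$ on the even side and to $3$ on the odd side.

For the upper bound on clustering, expand $1/\binom d2$ in the binomials $\binom{d-2}j$ for $2\le d\le\Delta$. This writes the parameter as a linear combination of counts of triangles with $j$ pendant edges at one vertex, and all of these graphs have $\nu^*\le2$.

## 6 Conclusion

We have classified the robust parameters of bounded-degree graphs by their one-pass and sketching exponents. Below $\sqrt n$ bits, neighborhood sampling already estimates everything that can be estimated to arbitrary accuracy. At each higher level, a deeper version of it attains the optimal exponent with the same parallel update cost.

The results leave a logarithmic factor undetermined, and they do not bound the time needed to compute $f$ from the counts. They also do not give the best *fixed* error achievable at each level, because the chain in Section 4.5 uses an accuracy that depends on its length. That question remains open, as does the case of growing degrees.

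## A Smoothing by Vertex Deletion

We prove Lemma 3.5. Fix a matching $E_0$ of the given size, and regard $\varphi$ as the function $\pi\mapsto\varphi(\pi(E_0))$ on $S_n$. Let $\mathcal V$ be the span of the indicators

$$\mathbf 1[\pi(a_1)=b_1,\dots,\pi(a_J)=b_J].$$

We use two facts about $S_n$.

- The space $\mathcal V$ is the sum of the isotypic components whose partitions $\lambda$ have at most $J$ cells outside the first row [EFP11].
- By the branching rule, the $S_N$-fixed subspace of the irreducible representation $\lambda$ has dimension equal to the number of standard tableaux of shape $\lambda$ with $1,\dots,N$ in the first row.

Let $g$ be the orthogonal projection of $\varphi$ onto $\mathcal V$.

**Norms.** Clearly $\|g\|_2\le1$. Since $\mathcal V$ is translation invariant, the sum of the squares of an orthonormal basis is the constant function $\dim\mathcal V\le n^{2J}$. Cauchy–Schwarz gives $\|g\|_\infty\le n^J$.

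**Degree.** Like $\varphi$, the function $g$ is invariant under right multiplication by the stabilizer of $E_0$. It is therefore a linear combination of the indicators above, each averaged over this stabilizer.

Such an average is a constant multiple of the indicator that $b_1,\dots,b_J$ have the same pattern in $\pi(E_0)$ as $a_1,\dots,a_J$ have in $E_0$. The pattern says, for each $b_i$, whether it is uncovered, matched to a specified $b_{i'}$, or matched outside the list. On matchings, each of these conditions is an affine function of the edge indicators. Their product has degree at most $J$.

**Error.** We have $\varphi=\mathbb E_D\varphi_D$, where $\varphi_D(\pi)=\psi(\pi(E_0-D))$. Let $A_D$ be the orthogonal projection that averages over right multiplication by permutations of $D$. It fixes $\varphi_D$. For $h=\varphi-g$,

$$\|h\|_2^2=\langle\varphi,h\rangle=\mathbb E_D\langle\varphi_D,A_Dh\rangle\le\langle h,(\mathbb E_DA_D)h\rangle^{1/2}.$$

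The operator $\mathbb E_DA_D$ is central, so it acts on the component $\lambda$ as a scalar $p_\lambda$. Taking traces shows that $p_\lambda$ is the probability that a uniform standard tableau of shape $\lambda$ has $1,\dots,N$ in its first row. Thus $\|h\|_2^2\le\max p_\lambda$, where the maximum is over shapes with more than $J$ cells outside the first row.

In such a tableau, let $n'+1$ be the $(J+1)$st smallest entry outside the first row. Condition on $n'$ and on the positions of all larger entries. The entries $1,\dots,n'$ then form a uniform standard tableau of some shape $(n'-J,\mu)$, where $\mu$ has $J$ cells. The event is impossible unless $n'\ge N+J$, so assume this.

Let $d_\mu$ be the number of standard tableaux of shape $\mu$. At most $\binom{n'-N}Jd_\mu$ tableaux satisfy the event. There are at least $\binom{n'-J}Jd_\mu$ tableaux in all, because once $1,\dots,J$ are in the first row, any $J$ of the other entries may fill $\mu$. Since $J\le N/2$, the ratio is at most

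$$\left(\frac{n'-N}{n'-J}\right)^J\le e^{-(N-J)J/n}\le e^{-NJ/(2n)}.$$

Hence $\|h\|_2\le e^{-NJ/(4n)}$. ∎
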